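\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}

\title{Combinatorial Auctions with Contiguous Complements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hypergraph model of complements, a bidder earns a nonnegative bonus for each of its hyperedges that it wins in full. Abraham, Babaioff, Dughmi and Roughgarden gave a truthful approximation scheme for welfare when the hyperedges are edges of a known planar graph. For hyperedges with up to~$r$ goods, their guarantees deteriorate with~$r$. We ask how much planarity helps when the hyperedges are larger \emph{connected} sets of the known graph, such as contiguous groups of spectrum licenses. For these valuations we prove the following.
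\begin{enumerate}
\item On planar graphs, for every fixed~$r$ and $\epsilon>0$, there is a polynomial-time, truthful-in-expectation $(4+\epsilon)$-approximation. A deterministic truthful mechanism achieves $6+\epsilon$.
\item The constant~$4$ is optimal. Assuming the Unique Games Conjecture and $NP\not\sse BPP$, no smaller constant is achievable in polynomial time for all fixed~$r$, even ignoring incentives.
\item On graphs of fixed treewidth~$k$, there is a polynomial-time deterministic truthful $(k+1)$-approximation for hyperedges of any size. For every $k\ge2$, achieving a smaller constant is NP-hard.
\end{enumerate}
\end{abstract}

\section{Introduction}

A combinatorial auction divides a set~$M$ of $m$ goods among $n$ bidders. Bidder~$i$ has a private valuation~$v_i$, and the seller seeks disjoint bundles $S_1,\ldots,S_n$ of large \emph{welfare} $\sum_i v_i(S_i)$. Abraham, Babaioff, Dughmi and Roughgarden~\cite{ABDR12} studied this problem for \emph{hypergraph valuations}, which have the form
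\begin{equation}\label{eq:def}
v_i(S)=\sum_{e\in E_i\,:\,e\sse S}w_{ie},\qquad w_{ie}\ge0.
\end{equation}
Here $E_i$ is an explicitly listed family of nonempty sets of goods, called hyperedges. Singletons are allowed, and the \emph{rank}~$r$ is the largest size of a hyperedge.

Their results are of two kinds. If $r=2$ and all the pairs are edges of a known planar graph, there is a truthful $(1+\epsilon)$-approximation. For general hypergraphs there is an $r$-approximation algorithm, and a truthful-in-expectation $O(\log^r m)$-approximation for fixed~$r$. The first result is motivated by synergies between spectrum licenses that are neighbors on a map. Such synergies, however, need not stop at pairs. A carrier may place a premium on covering a whole metropolitan area, or a whole corridor between two cities.

To capture this, let $G$ be a publicly known graph with vertex set~$M$. Call a hypergraph valuation \emph{contiguous} if each of its hyperedges induces a connected subgraph of~$G$. Both the hyperedges and their weights remain private. For planar~$G$ and $r=2$ this is exactly the planar model of~\cite{ABDR12}. Three questions arise.
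\begin{enumerate}
\item Does the approximation scheme for planar graphs extend beyond rank~$2$?
\item If not, must the approximation ratio grow with the rank?
\item Can a truthful mechanism attain the best ratio?
\end{enumerate}

The natural linear program suggests that the ratio must grow. In a $t\times t$ grid, let bidder~$i$ have value~$1$ for the union of row~$i$ and column~$i$. The rank is $2t-1$ and only one bidder can be served, but a fractional solution serves each bidder to extent~$1/2$. Thus the relaxation behind the $r$-approximation has integrality gap $\Omega(r)$ on planar graphs. We show that the right answer is nevertheless a constant.

\subsection{Our Results}

All of the results below concern contiguous valuations on a known graph.
\begin{enumerate}
\item For planar graphs we give a truthful-in-expectation $(4+\epsilon)$-approximation and a deterministic truthful $(6+\epsilon)$-approximation (Theorem~\ref{t:planar}). For graphs with no $K_h$ minor we give a deterministic truthful $O(h^2\sqrt{\log h})$-approximation (Proposition~\ref{p:minor}). These ratios do not depend on the rank. The running times are polynomial for fixed $r$, $\epsilon$ and~$h$, with exponents that depend on these parameters.

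\item For planar graphs there is no approximation scheme at rank~$3$ unless $P=NP$ (Proposition~\ref{p:apx}). For every $\epsilon>0$ there is a fixed rank at which no polynomial-time $(4-\epsilon)$-approximation exists, assuming the Unique Games Conjecture and $NP\not\sse BPP$ (Theorem~\ref{t:hardplanar}). Under these assumptions the best ratio therefore tends to exactly~$4$ as the rank grows, whether or not truthfulness in expectation is required.

\item Given a tree decomposition of width~$k$, we obtain a polynomial-time deterministic truthful $(k+1)$-approximation with no restriction on the rank (Theorem~\ref{t:tw}). For each $k\ge2$ this constant is optimal unless $P=NP$ (Theorem~\ref{t:hardtw}).
\end{enumerate}

The constant~$4$ arises as $2+2$. After a small loss in welfare, a planar graph breaks into a tree of bounded-size cells in which each subtree has at most two outside neighbors. So at most two winners from higher in the tree can interfere with a cell. The winners rooted in the cell itself can be split, by the Four Color Theorem, into two families that each interact in a bipartite pattern, and such a family can be optimized exactly. The lower bound forces both losses at once.

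\subsection{Related Work}

Hypergraph valuations appear in Conitzer, Sandholm and Santi~\cite{CSS05}. Feige et al.~\cite{FFIILS15} extended approximation guarantees linear in the rank to maxima of such valuations. The closest work to ours is~\cite{ABDR12}. We know of no earlier guarantee for contiguous hypergraph valuations on planar graphs that is a constant independent of the rank.

Connected bundles have been studied when the task is to select \emph{disjoint} bids from an explicit list. Conitzer, Derryberry and Sandholm~\cite{CDS04} solve that problem exactly on graphs of bounded treewidth. Pilipczuk, van Leeuwen and Wiese~\cite{PLW18} give a quasi-polynomial approximation scheme on planar graphs. In~\eqref{eq:def}, overlapping hyperedges of one bidder all count, so a valuation can encode exponentially many bids. This makes the problem hard to approximate already at treewidth~$2$.

Several of our tools come from earlier papers. The two-pass procedure of Figure~\ref{f:det} is an opportunity cost algorithm in the sense of Akcoglu et al.~\cite{AADK00}, who applied such algorithms to explicit connected bids using tree decompositions. A bottom-up charging argument with the factor $k+1$ also bounds the cost of stability in coalition games on graphs~\cite{MZER13,BLV15}. What we add is a range, independent of the bids, over which the procedure is exactly optimal. Removing long paths by a sparse random deletion is the fractional treedepth-fragility of Dvo\v{r}\'ak and Sereni~\cite{DS20}. Optimizing over two color classes at a time is in the spirit of Hochbaum's algorithm for independent sets in colored graphs~\cite{H83}. Turning a linear program into a lottery with exactly the same value follows Lavi and Swamy~\cite{LS05}, and our sampling rule divides by a probability of availability, as is common in online rounding~\cite{A14}. The tree underlying our lower bounds is a standard example from defective coloring~\cite{EKKOS15}.

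\section{Mechanism Design Preliminaries}

A mechanism maps reported valuations to an allocation and payments, and a bidder's utility is its value minus its payment. Goods may be left unallocated. The mechanism is \emph{truthful} if an honest report maximizes each bidder's utility whatever the others report. It is \emph{truthful in expectation} if this holds for expected utility. It is an \emph{$\alpha$-approximation} if its expected welfare is at least a $1/\alpha$ fraction of the optimum. True and reported valuations are contiguous throughout, with rational weights.

An allocation rule is \emph{maximal in range} (MIR) if it exactly maximizes reported welfare over a set of allocations that does not depend on the reports. It is \emph{maximal in distributional range} (MIDR) if it does the same over a fixed set of lotteries. Charge each bidder the largest welfare that the others could obtain within the range, minus their expected welfare in the chosen outcome. These VCG payments make an MIR rule truthful~\cite{NR07} and an MIDR rule truthful in expectation~\cite{DD09}. For our rules they take $n$ further runs to compute, each with one valuation set to zero.

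A set function is \emph{supermodular} if $f(S)+f(T)\le f(S\cup T)+f(S\cap T)$ for all $S,T$. Such a function can be maximized in polynomial time given an evaluation oracle~\cite{GLS88}.

\section{A Truthful Approximation Mechanism for Bounded Treewidth}\label{s:tw}

This section proves the following theorem, using a framework that we reuse for planar graphs.

\begin{theorem}\label{t:tw}
Suppose that $G$ is given with a tree decomposition of width~$k$. There is a polynomial-time deterministic truthful $(k+1)$-approximation for contiguous valuations of arbitrary rank.
\end{theorem}

\subsection{Definitions}

Consider a rooted forest whose nodes~$x$ index a partition of the goods into \emph{cells}~$C_x$. Let $D_x$ be the union of the cells of~$x$ and its descendants. Let $A_x$ be the set of goods outside~$D_x$ that have a neighbor in~$D_x$, and put $B_x=D_x\cup A_x$. We say that $z$ is \emph{below}~$x$ if it is a proper descendant of~$x$. In that case $B_z\sse B_x$.

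\begin{definition}
The forest is an \emph{$(s,b)$-hierarchy} of~$G$ if
\begin{enumerate}
\item every edge of~$G$ lies within a cell or joins two cells one of which is below the other;
\item every $D_x$ induces a connected subgraph; and
\item $|A_x|\le s$ and $|C_x|\le b$ for every~$x$.
\end{enumerate}
\end{definition}

If $y$ is a child of~$x$, then $A_y\cap D_x\sse C_x$. The \emph{torso}~$H_x$ is obtained from $G[C_x]$ by making $A_y\cap C_x$ a clique for every child~$y$ of~$x$. Our allocations are assembled from pieces of the following kind.

\begin{definition}
A \emph{plan at~$x$} labels some of the goods of~$D_x$ with pairs $(i,c)$, where $i$ is the bidder who receives the good and $c\in\{1,2\}$ is a color, subject to two rules.
\begin{enumerate}
\item[(P1)] Two labeled goods that are adjacent in~$H_x$ have the same bidder if and only if they have the same color.
\item[(P2)] For each child~$y$ of~$x$, every label used in~$D_y$ is also used in $A_y\cap C_x$.
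\end{enumerate}
A plan is \emph{plain} if it does not use color~$2$. Its welfare is denoted $v(P)$.
\end{definition}

The empty plan is allowed, and plans at different nodes are regarded as distinct. For a plan~$P$ at~$x$ and a node~$z$ below~$x$, the \emph{load} $\ell_z(P)$ is the number of colors that $P$ uses in~$B_z$. If this number is positive, $P$ \emph{blocks}~$z$. We also set $\ell_x(P)=1$, and $\ell_z(P)=0$ for all remaining nodes. A set of plans is \emph{compatible} if they are at distinct nodes and none blocks the node of another.

\begin{lemma}\label{l:compat}
In a compatible set, at most one plan blocks any given node. The plans allocate disjoint sets of goods, and each bidder's value for their union is the sum of its values for the individual plans.
\end{lemma}
\begin{proof}
Suppose that plans $P$ at~$x$ and $P'$ at~$x'$ both block~$z$. Both nodes are ancestors of~$z$, so we may assume $x'$ is below~$x$. Since $B_z\sse B_{x'}$, the plan~$P$ blocks~$x'$, a contradiction.

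Now take any two plans $P,P'$ in the set, at $x$ and~$x'$. If $x'$ is below~$x$, then $P$ avoids~$B_{x'}$ while $P'$ lies in~$D_{x'}$. If neither is below the other, then $D_x$ and $D_{x'}$ are disjoint with no edge between them. So no good of~$P$ equals or is adjacent to a good of~$P'$. Every hyperedge won in the union is connected, and hence lies in a single plan.
\end{proof}

We use the following linear program, with a variable for each plan:
\begin{equation}\label{eq:lp}
\max\ \sum_P v(P)\lambda_P\qquad\text{subject to}\qquad
\sum_P\ell_z(P)\lambda_P\le1\ \text{ for every node }z,\qquad\lambda\ge0.
\end{equation}
Its feasible region does not depend on the valuations. Its dual is
\begin{equation}\label{eq:dual}
\min\ \sum_z\pi_z\qquad\text{subject to}\qquad
\sum_z\ell_z(P)\pi_z\ge v(P)\ \text{ for every plan }P,\qquad\pi\ge0.
\end{equation}
The \emph{plain} versions of these programs use only plain plans.

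\subsection{Demand Oracles and Plans}

Two bidders who compete for the same goods can be optimized together, by complementing the bundle of one of them. The rules for plans are designed so that this remains possible.

\begin{lemma}\label{l:oracle}
Given an $(s,b)$-hierarchy, a node~$x$, and prices $\pi_z\ge0$ for the nodes below~$x$, a plan at~$x$ maximizing
\begin{equation}\label{eq:demand}
v(P)-\sum_{z\text{ below }x}\ell_z(P)\pi_z
\end{equation}
can be found in time $(2n+1)^b$ times a polynomial in the input size. The same holds for plain plans.
\end{lemma}
\begin{proof}
Enumerate the labelings of~$C_x$ that satisfy (P1), using only color~$1$ in the plain case, and fix one of them. For a child~$y$, the set $A_y\cap C_x$ is a clique of~$H_x$. Hence (P2) makes at most one label of each color available in~$D_y$, and if two labels are available then their bidders differ. Let $U_c$ be the union of the sets~$D_y$ in which color~$c$ is available. The plans extending our labeling correspond to the pairs of disjoint sets $T_1\sse U_1$ and $T_2\sse U_2$.

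An edge of $G[D_x]$ lies either in~$C_x$ or in $D_y\cup(A_y\cap C_x)$ for some child~$y$. In both cases, if its ends have the same bidder then they have the same color. Thus every hyperedge that is won is monochromatic. It follows that~\eqref{eq:demand} equals $f_1(T_1)+f_2(T_2)$, where $f_c(T)$ is a constant plus a nonnegative combination of functions of the forms
\[
\mathbf 1[Q\sse T]\qquad\text{and}\qquad-\mathbf 1[Q\cap T\ne\emptyset].
\]
The first form comes from hyperedges and the second from loads. Both are supermodular.

Write $T_2=U_2\sm W$. Complementation preserves supermodularity, so $f_1(T_1)+f_2(U_2\sm W)$ is a supermodular function of $(T_1,W)$ on the disjoint union of $U_1$ and~$U_2$. To enforce disjointness, subtract $K|T_1\cap T_2|$, where $K$ exceeds the total hyperedge weight plus $2\sum_z\pi_z$. A good $j\in U_1\cap U_2$ then contributes $-K\mathbf 1[j\in T_1]+K\mathbf 1[j\in T_1\text{ and }j\in W]$, which is again supermodular. One supermodular maximization therefore finds the best extension.
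\end{proof}

\subsection{Description and Analysis of the Mechanism}

The allocation rule appears in Figure~\ref{f:det}. We first establish its incentive property and then bound its welfare.

\begin{figure}[t]
\hrule\medskip
\textbf{Common Knowledge}: a graph and an $(s,b)$-hierarchy of it.\\
\textbf{Input}: reported contiguous valuations $v_1,\ldots,v_n$.
\begin{enumerate}
\item Visit the nodes from the leaves up. At~$x$, find a plain plan~$P_x$ maximizing~\eqref{eq:demand}, and let $\pi_x$ be the maximum.
\item Visit the nodes from the roots down. Select~$P_x$ unless a previously selected plan blocks~$x$.
\item Output the union of the selected plans.
\end{enumerate}
\caption{\textsf{The deterministic allocation rule.}\label{f:det}}
\medskip\hrule
\end{figure}

\begin{proposition}\label{p:det}
The rule of Figure~\ref{f:det} is MIR, and its welfare equals the optimum of the plain version of~\eqref{eq:lp}.
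\end{proposition}
\begin{proof}
The empty plan shows that $\pi_x\ge0$, so $\pi$ is feasible for the plain dual. The selected plans are compatible. By Lemma~\ref{l:compat}, each node either hosts a selected plan or is blocked by exactly one, and so has total load~$1$. Every selected plan satisfies its dual constraint with equality. The welfare is therefore $\sum_z\pi_z$, which by weak duality is the optimum of the plain program.

By Lemma~\ref{l:compat}, every compatible set of plain plans gives a feasible solution whose objective value is the welfare of its union. The rule thus maximizes welfare over these unions, a set that does not depend on the reports.
\end{proof}

Fix an allocation $(S_1,\ldots,S_n)$. A \emph{region} is a connected component of some $G[S_i]$, and $i$ is its owner. The welfare is the sum of the values of the regions to their owners. For a region~$R$, let $x$ be a node of least depth whose cell meets~$R$. Then $R$ avoids~$A_x$, and so $R\sse D_x$ by connectivity. We call $x$ the \emph{top} of~$R$. Connectivity also gives
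\begin{equation}\label{eq:enter}
\text{if $z$ is below the top of~$R$ and $R$ meets~$B_z$, then $R$ meets~$A_z$.}
\end{equation}
Take a family of regions with top~$x$, give each region a color, and label its goods with its owner and color. Rule (P2) holds by~\eqref{eq:enter}. If the colors can be chosen so that (P1) holds too, we say that the family \emph{forms a plan}.

\begin{lemma}\label{l:charge}
Fix an $(s,b)$-hierarchy and an allocation of welfare~$V$. Suppose that, for every~$x$, the regions with top~$x$ can be split into $\chi$ possibly empty families that each form a plan. Then the optimum of~\eqref{eq:lp} is at least $V/(s+\chi)$. If these plans are plain, the same holds for the plain program.
\end{lemma}
\begin{proof}
Taken over all nodes, these plans have total welfare at least~$V$. At a node~$z$, the plans at~$z$ contribute load~$\chi$. The load from the other plans is at most the number of regions that meet~$B_z$ and have their top above~$z$. These regions are disjoint and meet~$A_z$ by~\eqref{eq:enter}, so there are at most~$s$ of them. Giving each plan weight $1/(s+\chi)$, with multiplicity, is therefore feasible.
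\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tw}]
We construct a $(k,1)$-hierarchy. Root the tree decomposition, and order the goods by increasing depth of the highest bag containing them. In each component of~$G$ make the first good a root, remove it, and recurse on the resulting components to obtain its children. The first two properties of a hierarchy are immediate.

The bags meeting the connected set~$D_x$ form a subtree, and its highest bag~$\beta$ contains~$x$. A good of~$A_x$ appears in some bag of this subtree. It also precedes~$x$ in the order, so it appears in a bag of depth at most that of~$\beta$. It therefore appears in~$\beta$. Hence $|A_x|\le k$.

At most one region has top~$x$, and it forms a plain plan. The theorem follows from Lemma~\ref{l:oracle} with $b=1$, Proposition~\ref{p:det}, and Lemma~\ref{l:charge} with $\chi=1$.
\end{proof}

\section{Truthful Approximation Mechanisms for Planar Graphs}\label{s:planar}

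We now prove our main positive result.

\begin{theorem}\label{t:planar}
Fix $r$ and $\epsilon>0$. For contiguous valuations of rank at most~$r$ on a known planar graph, there is a polynomial-time truthful-in-expectation $(4+\epsilon)$-approximation. There is also a polynomial-time deterministic truthful $(6+\epsilon)$-approximation.
\end{theorem}

Baker's decomposition leaves treewidth $O(r/\epsilon)$, so combining it with Theorem~\ref{t:tw} gives only a ratio linear in~$r$. We instead move all dependence on~$r$ into the size of the cells.

\subsection{The Decomposition}

We start from a standard result, due to Baker~\cite{B94} in the planar case.

\begin{theorem}[\cite{DDOSRSV04,DHK05}]\label{t:baker}
Fix $h$ and $a\ge2$. The vertices of a graph with no $K_h$ minor can be partitioned in polynomial time into $a$ sets such that deleting any one of them leaves treewidth bounded by a function of $h$ and~$a$.
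\end{theorem}

The next lemma is a form of fractional treedepth-fragility~\cite{DS20}. We include the argument because we need an explicit list of sets.

\begin{lemma}\label{l:delete}
Fix $h$ and $\eta>0$. Given a graph with no $K_h$ minor, we can compute in polynomial time a list of vertex sets with the following properties. Each vertex lies in at most an $\eta$ fraction of the sets, and deleting any one set leaves no path with more than~$t$ vertices. Both $t$ and the length of the list depend only on $h$ and~$\eta$.
\end{lemma}
\begin{proof}
A graph has \emph{treedepth} at most~$d$ if its vertices can be arranged in a rooted forest with at most $d$ levels so that every edge joins an ancestor to a descendant. Paths in such a graph have fewer than $2^d$ vertices.

We claim that, for every $a\ge2$, a chordal graph of treewidth at most~$k$ has a list of $a^k$ sets such that each vertex lies in at most a $k/a$ fraction of them and deleting any one leaves treedepth at most~$a^k$. For $k=0$ take the empty set. For $k\ge1$ treat each component separately, and let $L_0,L_1,\ldots$ be its breadth-first layers. Each layer has treewidth at most $k-1$, since contracting the earlier layers creates a vertex adjacent to all of it. Also, the neighbors in~$L_{d-1}$ of a component of~$L_d$ form a clique. Otherwise two nonadjacent ones, joined by shortest paths through that component and through the layers before~$L_{d-1}$, would lie on a chordless cycle of length at least~$4$.

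Apply induction to each component of each layer. For each residue~$\sigma$ modulo~$a$ and each index $\tau\le a^{k-1}$, delete the layers numbered $\sigma$ modulo~$a$ together with the $\tau$th set of every inductive list. Each vertex is deleted for at most a $1/a+(k-1)/a$ fraction of these choices. The survivors of a clique lie on one root path of their layer's forest. Hang the forest of each surviving layer component from its deepest surviving neighbor in the previous layer, if there is one. At most $a-1$ consecutive layers survive, so the result has at most $a^k$ levels. This proves the claim.

Now apply Theorem~\ref{t:baker} with at least $2/\eta$ parts. After deleting one part, compute a tree decomposition of constant width~$k$~\cite{B96} and turn its bags into cliques, which gives a chordal graph. Apply the claim with $a\ge2k/\eta$, and list all combinations of the two deletions.
\end{proof}

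\begin{lemma}\label{l:hier}
A graph with no $K_{s+1,q}$ minor and no path with more than~$t$ vertices has an $(s,b)$-hierarchy, computable in polynomial time, where $b$ depends only on $s$, $q$ and~$t$.
\end{lemma}
\begin{proof}
Take a depth-first search forest. It has at most~$t$ levels, and every edge joins an ancestor to a descendant. Call a vertex a \emph{head} if its subtree has at most~$s$ outside neighbors. All roots are heads. Put each vertex in the cell of the nearest head on its path to the root, which may be itself. Ordered by ancestry, these cells satisfy all the requirements except possibly the bound on their size.

Consider the children of a vertex~$u$ that are not heads. Their subtrees are disjoint and connected, and each has at least $s+1$ neighbors on the path from the root to~$u$. If there were $qt^{s+1}$ such children, then $q$ of the subtrees would share $s+1$ neighbors. Contracting them would give a $K_{s+1,q}$ minor. Each cell is therefore a tree with at most~$t$ levels in which every vertex has fewer than $qt^{s+1}$ children.
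\end{proof}

Planar graphs have no $K_{3,3}$ minor, so for them we can take $s=2$.

\begin{lemma}\label{l:color}
Fix a $(2,b)$-hierarchy of a planar graph, an allocation, and a node~$x$. The regions with top~$x$ can be split into two families that form plans, and also into four families that form plain plans.
\end{lemma}
\begin{proof}
Whenever a child~$y$ has $|A_y\cap C_x|=2$, contract the connected set~$D_y$ into one of these two goods. This shows that $H_x$ is a minor of the graph, and hence planar.

Let $R$ be a region with top~$x$. A path in~$R$ that leaves~$C_x$ enters a single set~$D_y$, and it can leave and return only through $A_y\cap C_x$. Thus $R\cap C_x$ is connected in~$H_x$.

For each bidder, take the goods of~$C_x$ that lie in its regions with top~$x$, and call the components that they induce in~$H_x$ \emph{classes}. Each of these regions meets exactly one class. Contracting the classes and deleting the rest of~$H_x$ gives a planar graph. By the Four Color Theorem~\cite{AH77}, we can color the classes with $1,2,3,4$ so that adjacent classes differ. Give each region the color of its class.

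Consider two colored goods that are adjacent in~$H_x$. If they have the same owner, they lie in one class and have the same color. Otherwise they lie in adjacent classes and have different colors. So (P1) holds for the regions of any one or two colors, after renaming the colors. Use the pairs $\{1,2\}$ and $\{3,4\}$ for the first assertion, and the four single colors for the second.
\end{proof}

\subsection{Description and Analysis of the Mechanism}

Once loads can equal~$2$, program~\eqref{eq:lp} need not have an integral optimum. Every feasible point can still be turned into a lottery with no loss, as in Figure~\ref{f:rand}.

\begin{figure}[t]
\hrule\medskip
\textbf{Common Knowledge}: a graph and an $(s,b)$-hierarchy of it.\\
\textbf{Input}: reported contiguous valuations $v_1,\ldots,v_n$.
\begin{enumerate}
\item Compute an optimal solution~$\lambda$ of~\eqref{eq:lp} with polynomial support.
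\item For each node~$z$, let $\beta_z$ be the sum of $\lambda_P$ over the plans~$P$ that block~$z$.
\item Visit the nodes from the roots down. If $\beta_z<1$ and no selected plan blocks~$z$, select at most one plan at~$z$, choosing each~$P$ with probability $\lambda_P/(1-\beta_z)$.
\item Output the union of the selected plans.
\end{enumerate}
\caption{\textsf{The randomized allocation rule.}\label{f:rand}}
\medskip\hrule
\end{figure}

\begin{proposition}\label{p:rand}
The rule of Figure~\ref{f:rand} is MIDR, and its expected welfare equals the optimum of~\eqref{eq:lp}. For fixed~$b$ it runs in polynomial time.
\end{proposition}
\begin{proof}
Run steps 2--4 on an arbitrary feasible~$\lambda$. The constraint for~$z$ implies that the plans at~$z$ have total weight at most $1-\beta_z$, so the probabilities are valid. The selected plans are always compatible.

We show by induction on depth that each plan~$P$ is selected with probability exactly~$\lambda_P$. Suppose this holds above~$z$. By Lemma~\ref{l:compat}, the selections of different plans that block~$z$ are mutually exclusive events. Hence $z$ is unblocked with probability exactly $1-\beta_z$, and the claim follows for the plans at~$z$.

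By Lemma~\ref{l:compat} again, this lottery has expected welfare $\sum_Pv(P)\lambda_P$ under \emph{every} profile of contiguous valuations. The rule therefore maximizes expected welfare over the fixed set of lotteries arising from feasible points.

Finally, Lemma~\ref{l:oracle} is a separation oracle for~\eqref{eq:dual}. The ellipsoid method then yields an optimal solution of~\eqref{eq:lp} with polynomial support~\cite{GLS88}. Each bidder's expected value can be read off exactly from this solution, as the payments require.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:planar}]
Choose $\eta>0$ with $1-r\eta\ge6/(6+\epsilon)$, and compute the list of Lemma~\ref{l:delete}. For each set~$Z$ in the list, build a $(2,b)$-hierarchy of $G-Z$ by Lemma~\ref{l:hier}. None of this uses the reports, and $b$ depends only on $r$ and~$\epsilon$.

Solve~\eqref{eq:lp} for each hierarchy, and run Figure~\ref{f:rand} on one with the largest optimum. This maximizes over a union of fixed ranges, so it is MIDR. Each hyperedge avoids at least a $1-r\eta$ fraction of the sets. Hence, for some~$Z$, an optimal allocation keeps at least a $1-r\eta$ fraction of its welfare in $G-Z$. Lemmas~\ref{l:charge} and~\ref{l:color}, with $s=\chi=2$, give the ratio $4/(1-r\eta)\le4+\epsilon$.

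For the deterministic mechanism, run Figure~\ref{f:det} on each hierarchy and keep the best outcome. This rule is MIR, and the same argument with $s=2$ and $\chi=4$ gives the ratio $6+\epsilon$.
\end{proof}

A ratio independent of the rank is available for every excluded minor.

\begin{proposition}\label{p:minor}
Fix $h\ge3$ and~$r$. For contiguous valuations of rank at most~$r$ on a known graph with no $K_h$ minor, there is a polynomial-time deterministic truthful $O(h^2\sqrt{\log h})$-approximation. The implied constant is absolute.
\end{proposition}
\begin{proof}
Since $K_{h,h}$ has a $K_h$ minor, we can repeat the deterministic construction with $s=h-1$ and $\eta=1/(2r)$. It remains to bound~$\chi$. Say that two regions with top~$x$ \emph{conflict} if an edge of~$H_x$ joins them. A family without conflicts forms a plain plan.

Consider any $\nu$ of these regions, with $\mu$ conflicting pairs. For each pair not joined by an edge of~$G$, fix as its witness a child~$y$ of~$x$ such that both regions meet~$A_y$. Keep each of the $\nu$ regions independently with probability~$1/s$. A pair \emph{survives} if both regions are kept and, when it has a witness~$y$, no third kept region meets~$A_y$. This has probability at least $s^{-2}(1-1/s)^{s-2}\ge1/(3s^2)$.

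A child~$y$ witnesses at most one surviving pair. That pair is joined by a path through~$D_y$, which meets no other kept region by~\eqref{eq:enter}. So the kept regions and surviving pairs form a minor of~$G$. A graph with no $K_h$ minor has at most $d=O(h\sqrt{\log h})$ times as many edges as vertices~\cite{T84}. Taking expectations gives $\mu/(3s^2)\le d\nu/s$. Thus every nonempty subfamily has a region with at most $6sd$ conflicts within it, and greedy coloring gives $\chi\le6sd+1$.
\end{proof}

\section{Hardness of Approximate Welfare Maximization}\label{s:hard}

The lower bounds in this section apply to all algorithms, truthful or not. We first show that the approximation scheme of~\cite{ABDR12} stops at rank~$2$.

\begin{proposition}\label{p:apx}
Welfare maximization is APX-hard for three bidders with contiguous valuations of rank at most~$3$ on an outerplanar graph.
\end{proposition}
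\begin{proof}
We reduce from maximum cut in a cubic graph~$F$, which is APX-hard~\cite{AK00}. Create a good~$u$ and, for each vertex~$f$ of~$F$, a four-cycle $u,f^0,c_f,f^1$. For $i\in\{0,1\}$, bidder~$i$ has the hyperedges $\{c_f,f^i\}$, each of weight~$3$. For each edge~$fg$, the third bidder has the hyperedges $\{u,f^0,g^1\}$ and $\{u,f^1,g^0\}$, each of weight~$1$.

If neither hyperedge at~$c_f$ is won, giving $\{c_f,f^0\}$ to bidder~$0$ gains~$3$ and loses at most~$3$. So we may assume that exactly one is won for each~$f$, and that the third bidder takes all remaining goods. The optimal welfare is thus $3|V(F)|$ plus the maximum cut. The maximum cut is at least $3|V(F)|/4$, so the reduction preserves a constant gap.
\end{proof}

\subsection{Bounded Treewidth}

\begin{theorem}\label{t:hardtw}
For every $k\ge2$ and $\epsilon\in(0,1)$ there is a rank~$r$ for which it is NP-hard to approximate welfare within $k+1-\epsilon$, for contiguous valuations of rank at most~$r$ on graphs of treewidth at most~$k$.
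\end{theorem}

A \emph{port system} consists of disjoint nonempty \emph{groups} of elements called \emph{ports}, together with an explicitly listed distribution over sets of ports called \emph{requests}.

\begin{lemma}\label{l:ports}
For every $\delta\in(0,1)$ and every language in NP there is a reduction with the following properties. It maps an input~$\varphi$ to a polynomially bounded integer~$N$. For every $t\ge1$ it produces, in time polynomial in $|\varphi|$ and~$t$, a port system with $tN$ groups, whose groups and requests have size bounded by a function of~$\delta$.
\begin{enumerate}
\item If $\varphi$ is a yes-instance, one port can be chosen from each group so that a request contains a chosen port with probability at most~$\delta$.
\item If $\varphi$ is a no-instance, every set of ports meeting at least a $\delta$ fraction of the groups meets a request with probability at least $1-\delta$.
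\end{enumerate}
\end{lemma}
\begin{proof}
A label cover instance is a bipartite graph with a label set~$\Sigma$ and a nonempty set of allowed label pairs for each edge. For every $\gamma>0$, it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a $\gamma$ fraction. This holds with the degrees and $|\Sigma|$ bounded in terms of~$\gamma$~\cite{R98,F98}. Add unused labels so that $|\Sigma|\ge1/\delta$. Let $N$ be the number of edges, and take $t$ disjoint copies of the instance.

Each edge gives a group, whose ports are its allowed pairs. To draw a \emph{basic set}, pick a uniformly random end~$u$ of a uniformly random edge and a uniformly random $\alpha\in\Sigma$, and take all ports that give~$u$ the label~$\alpha$. For a set~$Z$ of ports, let $L(u)$ be the set of labels that its ports give to~$u$, and let $\Lambda$ be the expectation of $|L(u)|$. Then $Z$ meets a basic set with probability $\Lambda/|\Sigma|$. A request is the union of $\lfloor\delta|\Sigma|\rfloor$ independent basic sets. This distribution has polynomial support.

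A satisfying labeling gives a choice of ports with $\Lambda=1$, and the first property follows from a union bound.

In a no-instance, let $Z$ meet at least a $\delta$ fraction of the groups. By Markov's inequality, at least a $\delta/2$ fraction of the edges~$uu'$ have a port in~$Z$ and satisfy $|L(u)|+|L(u')|\le4\Lambda/\delta$. Labeling each vertex at random from its list satisfies each such edge with probability at least $\delta^2/(4\Lambda^2)$. Hence $\delta^3/(8\Lambda^2)\le\gamma$. For small enough~$\gamma$ this forces $\Lambda\ge(2/\delta)\ln(1/\delta)$. A request then misses~$Z$ with probability at most $\exp(-\delta\Lambda/2)\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:hardtw}]
Apply Lemma~\ref{l:ports} to an NP-complete language. Take a complete $N$-ary tree with levels $0,\ldots,k$, and make each node a good. For every node~$u$ and every deeper level, create a separate port system with one group for each descendant~$u'$ of~$u$ on that level. Each port in this group is a good adjacent to $u$ and~$u'$. There are no other edges. Joining all ancestor--descendant pairs of the tree gives a graph of treewidth at most~$k$, and attaching a vertex to both ends of an edge keeps this bound when $k\ge2$. So our graph has treewidth at most~$k$.

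A node~$u$ on level~$d$ has one bidder for each way of picking one port from each of the $d$ groups that it shares with its ancestors. A random hyperedge of this bidder consists of~$u$, these $d$ ports, and an independent request from each of the $k-d$ systems that join~$u$ to deeper levels. Its weight is its probability times~$N^{-d}$. Each hyperedge is a star of bounded size, and the instance has polynomial size.

Given an allocation, let $Y_u$ be $N^d$ times the total value of the bidders of~$u$. At most one of them holds~$u$, so $Y_u\le1$. The welfare is the expected sum of the~$Y_u$ along a uniformly random root-to-leaf path.

In a yes-instance, choose ports in every system as in the lemma. Give each node~$u$ to the bidder corresponding to the chosen ports above it. That bidder also receives those ports, and all unchosen ports joining~$u$ to its descendants. Then $Y_u\ge1-k\delta$ for all~$u$, and the welfare is at least $(k+1)(1-k\delta)$.

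In a no-instance, call $u$ \emph{rich} if $Y_u>\delta$. A descendant~$u'$ with $Y_{u'}>0$ denies the bidders of~$u$ a port in their shared group. If $u$ is rich, the lemma shows that less than a $\delta$ fraction of its descendants on any one level can do this. So on a random path, the nodes on two given levels are both rich with probability at most~$\delta$. The number of rich nodes on a path is at most one more than the number of rich pairs. The welfare is therefore at most
\begin{equation}\label{eq:no}
\Bigl(1+\tbinom{k+1}{2}\delta\Bigr)\max_uY_u+(k+1)\delta.
\end{equation}
The ratio between the two cases tends to $k+1$ as $\delta\to0$.
\end{proof}

\subsection{Planar Graphs}

Graphs of treewidth~$2$ are planar, so Theorem~\ref{t:hardtw} already gives NP-hardness of $3-\epsilon$ for planar graphs. To reach~$4$ we replace each leaf by a planar gadget with its own gap of~$2$.

\begin{theorem}\label{t:hardplanar}
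Assume the Unique Games Conjecture\footnote{A proof of the conjecture was recently announced~\cite{O26}. We keep it as an explicit hypothesis.} and $NP\not\sse BPP$. For every $\epsilon\in(0,1)$ there is a rank~$r$ for which no randomized polynomial-time algorithm approximates welfare within $4-\epsilon$, for contiguous valuations of rank at most~$r$ on planar graphs.
\end{theorem}

We use the gap form of the vertex cover theorem of Austrin, Khot and Safra.\footnote{They show that the size of a minimum vertex cover in graphs of maximum degree~$\Delta$ is hard to approximate within $2-o_\Delta(1)$. The Nemhauser--Trotter reduction~\cite{NT75} leaves an induced subgraph whose minimum cover contains at least half of its vertices. On that subgraph, a test for the stated gap would place the relative size of the cover in $[1/2,1-\delta]$ or in $[1/2+\delta,1]$, and so approximate it within $2-\Omega(\delta)$.}

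\begin{theorem}[\cite{AKS11}]\label{t:aks}
Under the same assumptions, for every $\delta\in(0,1/4)$ there is a~$\Delta$ with the following property. Given a graph~$F$ of maximum degree at most~$\Delta$, no randomized polynomial-time algorithm distinguishes independence number at least $(1/2-\delta)|V(F)|$ from independence number at most $\delta|V(F)|$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{t:hardplanar}]
Start from an instance~$F$ of this gap problem. Having an independent set of size at least $(1/2-\delta)|V(F)|$ is an NP property, so Lemma~\ref{l:ports} turns~$F$ into port systems with the same answer. Build the instance of Theorem~\ref{t:hardtw} with $k=2$. Consider a leaf with parent~$u_1$, let $u_0$ be the root, and let $Q_0$ and~$Q_1$ be the groups that the leaf shares with $u_0$ and~$u_1$. We replace the leaf, these ports, and the leaf's bidders as follows.

\emph{Ports.} Take a grid of goods with rows $1,\ldots,8$ from top to bottom. It has a block of nine consecutive columns for each port of $Q_0\cup Q_1$, with the blocks of~$Q_0$ on the left. A port now stands for the four goods in rows $1$ to~$4$ of the middle column of its block. For a port of~$Q_j$, the top good is adjacent to~$u_j$, and every hyperedge of a bidder of~$u_j$ that contained the port now contains all four goods.

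\emph{Lanes.} For $a\in\{1,2,3,4\}$ and $p=(p_0,p_1)\in Q_0\times Q_1$, the \emph{lane} $(a,p)$ is a path along row $4+a$ from the first column to the last, with a detour in the blocks of $p_0$ and~$p_1$. In such a block, with middle column~$z$, it climbs column $z-(5-a)$ to row~$a$, crosses to column $z+(5-a)$, and descends again. For fixed~$p$ the detours are nested, so the four lanes are disjoint. Each of them meets the ports $p_0$ and~$p_1$, and no other port.

\emph{Tokens.} For every edge~$fg$ of~$F$ and all distinct $a,a'\in\{1,2,3,4\}$, add a good $\{(a,f),(a',g)\}$, called a \emph{token}. It is adjacent to the left ends of rows $4+a$ and $4+a'$ if $\{a,a'\}=\{2,4\}$, and to their right ends otherwise.

\emph{Bidders.} There is a bidder for each lane $(a,p)$. For each vertex~$f$ of~$F$ it has a hyperedge of weight $N^{-2}/|V(F)|$, consisting of the lane and all tokens that contain $(a,f)$.

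All hyperedges are connected. Their sizes are bounded in terms of~$\delta$, since the grid has bounded size and at most $3\Delta$ tokens contain a given pair $(a,f)$.

The graph is planar. The tokens for the pairs $12$, $23$, $34$, $13$ and~$14$ can be drawn as noncrossing arcs to the right of the grid, and those for the pair~$24$ to its left. The goods $u_0$ and~$u_1$ can be drawn above the grid, with an auxiliary edge between them. Glue the gadgets of the children of~$u_1$ along this edge, draw the ports between $u_0$ and~$u_1$ parallel to it, and then glue the resulting graphs at~$u_0$. These operations preserve planarity.

For a leaf~$u$, let $Y_u$ be $N^2$ times the total value of the bidders in its gadget. In the yes case, let $I$ be an independent set of size at least $(1/2-\delta)|V(F)|$, and let $p$ be the pair of chosen ports at the leaf. Give each of the four bidders $(a,p)$ its lane and all tokens that contain some $(a,f)$ with $f\in I$. No token is needed twice, because $I$ is independent. Thus $Y_u\ge2-4\delta$. The unchosen ports are untouched, so the two upper levels can be served as before. The welfare is at least $2(1-2\delta)+2-4\delta=4-8\delta$.

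In the no case, consider any allocation and any leaf~$u$. All lanes with index~$a$ share their left end, so at most one of their bidders has positive value. Let $I_a$ be the set of vertices of~$F$ whose hyperedges that bidder wins, or the empty set if there is no such bidder. The tokens ensure that no edge of~$F$ joins $I_a$ to~$I_{a'}$ for $a\ne a'$. The vertices lying in at least two of the four sets are therefore independent. Hence $\sum_a|I_a|\le(1+3\delta)|V(F)|$, which gives $Y_u\le1+3\delta$.

If $Y_u>0$, some bidder of~$u$ holds a whole lane, and so denies each of $u_0$ and~$u_1$ a port in the corresponding group. This is all that the proof of~\eqref{eq:no} used about leaves. The welfare is thus at most $(1+3\delta)^2+3\delta$, and the ratio between the two cases tends to~$4$ as $\delta\to0$.
\end{proof}

\begin{remark}
We have not determined the best ratio of a deterministic truthful mechanism on planar graphs. As the fixed rank grows, and under the assumptions of Theorem~\ref{t:hardplanar}, it lies between $4$ and~$6$. We also do not know whether a constant ratio is possible in polynomial time on planar graphs when the rank is part of the input.
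\end{remark}

\end{document}
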